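\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\popt}{p^{\mathrm{OPT}}}
\newcommand{\pnn}{p^{\mathrm{NN}}}

\title{A Short Proof of the Neural Network Size Bounds\\ for the Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hertrich and Skutella proved that recurrent neural networks (RNNs) with rectified linear units solve the Knapsack Problem with worst-case guarantees. If $p^*$ bounds the optimum, depth four and width $\mathcal{O}((p^*)^2)$ suffice for an exact solution. For $n$ items with unbounded profits, depth five and width $w$ suffice for the approximation ratio $1-\mathcal{O}(n^2/\sqrt{w})$. We derive both results from one construction and two short lemmas. The first lemma is a telescoping identity that evaluates a step function in a single hidden layer. The second places the computed step function between two translates of the true value function. The argument lowers the depth to three in both cases. With a sparser rounding grid, it also improves the ratio to $1-\mathcal{O}(n\log n/\sqrt{w})$.
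\end{abstract}

\section{Introduction}

Neural networks (NNs) are widely used as heuristics in combinatorial optimization, usually without any guarantee on the result. To understand what they can achieve in principle, one asks how many neurons and layers a prescribed solution quality requires. \citet{HS23} gave upper bounds of this kind for the Knapsack Problem. Their networks execute a textbook dynamic program, but verifying them takes much longer than verifying that program. This raises the following question:

\begin{center}
\emph{Can the guarantees for Knapsack networks be proved\\ as briefly as those for the underlying dynamic program?}
\end{center}

We show that they can, in the same model and with fewer layers.

\subsection*{The Knapsack Problem}

In the Knapsack Problem one chooses, from $n$ items with profits and sizes, a most profitable subset that respects a capacity. The problem is NP-hard. Dynamic programming solves it in pseudo-polynomial time, and rounding the profits gives a fully polynomial-time approximation scheme \citep{IK75}.

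A recurrent network that imitates these algorithms meets two obstacles. Its wiring is fixed, whereas the table entry that it has to read depends on the current item. It also sees each item only once, so it does not know the right scale for rounding in advance.

\subsection*{Related work}

The closest work is that of \citet{HS23}, and we know of no other proof of their theorems. They give an exact RNN of depth four and width $\mathcal{O}((p^*)^2)$, where $p^*$ bounds the optimum, and a $(1-\varepsilon)$-approximate RNN of depth five and width $\mathcal{O}(n^4/\varepsilon^2)$. We keep their algorithmic plan: the hidden state is a table of sizes truncated at $2$, the rounding grid grows with the total profit seen so far, and integrality of the profits is used to switch neurons off.

Later expressivity results concern maximum flows and spanning trees \citep{HSe23}, the emulation of finite-precision circuits \citep{KZH25}, and linear optimization over tractable integral polytopes; see \citet{KKT26} and the concurrent work discussed there. These results do not address recurrent cells of constant depth for the Knapsack Problem.

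Both of our tools have precedents. Building a threshold from the difference of two rectifiers is folklore, and exact rectifier networks for the product of a bounded number and a bit appear, for example, in \citet{LODSZ22}. Approximating a monotone value function by a step function is a standard technique for approximation schemes \citep{HKLOS14,Chan18}. In particular, our Lemma~\ref{lem:sandwich} is an additive analogue of the invariant that \citet[Lemma~2.2]{SVV12} use to count Knapsack solutions.

\subsection*{Our contribution}

We give a self-contained proof of Theorems~1--3 of \citet{HS23}, which keep their numbers here. The original proof builds two networks and checks their layers in nine lemmas. It then establishes feasibility and the approximation ratio by two separate inductions with case distinctions. Three changes remove most of this work.

First, the network never identifies the table entry that it needs. It adds up the differences of consecutive entries beyond the query point, and this sum telescopes (Lemma~\ref{lem:lookup}). One identity thus replaces all the detection and selection layers, and it also covers queries outside the table.

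Second, we regard the table as a step function of the real profit. Tables on different grids can then be compared without converting indices. Feasibility and the approximation ratio become the two halves of one inequality (Lemma~\ref{lem:sandwich}), whose proof does not track any subset of items.

Third, we let the grid spacing start at zero, which makes it a linear function of the profits. It needs no layer of its own, and instances of small total profit need no separate treatment.

Section~\ref{sec:exact} presents the network and proves the exact result, and Section~\ref{sec:approx} proves the approximation result. The depth is three in both. All weights are explicit, so the construction is uniform, like the original one. Section~\ref{sec:sparse}, which the preceding proofs do not use, reduces the width from $\mathcal{O}(n^4/\varepsilon^2)$ to $\mathcal{O}(n^2\log^2 n/\varepsilon^2)$.

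\section{Preliminaries}

\subsection*{Neural networks with rectified linear units}

We work in the model of \citet{HS23}. The neurons of an NN are arranged in layers. A hidden neuron applies $\sigma(z)=\max\{0,z\}$ to an affine function of neurons in earlier layers, not necessarily the preceding one. An output neuron returns such an affine function without applying $\sigma$. The \emph{depth} is the number of hidden layers plus one, and the \emph{width} is the largest number of neurons in a hidden layer. An RNN applies one fixed NN, its \emph{cell}, once per item. The cell maps the old state and the item to the new state, and the solution value is read off the final state.

\subsection*{Notation and the dynamic program}

Write $\NN=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. Item $i\in[n]$ has profit $p_i\in\NN$ and real size $s_i\in(0,1]$, and the capacity is $1$. Let $\popt$ be the optimum profit and let $p^*_i=p_1+\dots+p_i$. Every item fits on its own, so $p^*_n\le n\,\popt$.

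For $0\le i\le n$ and $x\in\RR$, define
\[
F_i(x)=\min\Bigl(\{2\}\cup\Bigl\{\sum\nolimits_{j\in M}s_j \Bigm| M\subseteq[i],\ \sum\nolimits_{j\in M}p_j\ge x\Bigr\}\Bigr).
\]
This is the least size with which the first $i$ items reach profit $x$, truncated at $2$. The function $F_i$ is nondecreasing, equals $0$ for $x\le0$, and equals $2$ for $x>p^*_i$. The optimum $\popt$ is the largest $x$ with $F_n(x)\le1$. Splitting the sets $M$ according to whether they contain $i$ gives the classical recursion
\begin{equation}\label{eq:dp}
F_i(x)=\min\{F_{i-1}(x),\ F_{i-1}(x-p_i)+s_i\}\qquad\text{for all }x\in\RR.
\end{equation}

\section{An Exact RNN of Depth Three}\label{sec:exact}

This section constructs the cell that we use for both results and shows that it can execute \eqref{eq:dp} exactly.

\subsection*{High-level idea of the construction}

Fix $P\in\NN$. The state consists of a granularity $d\ge0$ and numbers $g(1),\dots,g(P)\in[0,2]$, to which we add the constants $g(0)=0$ and $g(P+1)=2$. For $x\in\RR$, let $\kappa(x)$ be the smallest $k\in\{0,\dots,P\}$ with $kd\ge x$, and let $\kappa(x)=P+1$ if there is none. The state represents the step function
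\[
G(x)=g(\kappa(x)).
\]
Thus $G$ rounds its argument up to the grid $0,d,\dots,Pd$ and returns the entry stored there. It equals $0$ for $x\le0$ and $2$ for $x>Pd$.

The cell evaluates the right-hand side of \eqref{eq:dp} at each grid point, with $G$ in place of $F_{i-1}$. One hidden layer evaluates $G$, and a second one takes the minimum.

\begin{theorem}\label{thm:exact}
For every $p^*\in\NN$ there is an RNN of depth three and width $\mathcal{O}((p^*)^2)$ whose state after $i$ items contains $F_i(p)$ for all $p\in[p^*]$. In particular, it determines $\popt=\max\{p\in[p^*]\mid F_n(p)\le1\}$ whenever $\popt\le p^*$.
\end{theorem}

\subsection*{Details of the construction and correctness}

\begin{lemma}\label{lem:lookup}
If $Pd$ and $Px$ are integers, then
\begin{equation}\label{eq:lookup}
G(x)=2-\sum_{k=0}^{P}\Bigl[\sigma\bigl(g(k+1)+2P(kd-x)\bigr)-\sigma\bigl(g(k)+2P(kd-x)\bigr)\Bigr].
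\end{equation}
\end{lemma}

\begin{proof}
For $k<\kappa(x)$, the number $P(kd-x)$ is a negative integer. Both arguments of $\sigma$ are then at most $0$, and the summand vanishes. For $k\ge\kappa(x)$, both arguments are nonnegative, and the summand is $g(k+1)-g(k)$. Hence the sum equals $g(P+1)-g(\kappa(x))=2-G(x)$.
\end{proof}

Every argument of $\sigma$ in \eqref{eq:lookup} is affine in $(g,d,x)$. The formula therefore describes one hidden layer with $2(P+1)$ neurons.

Let $(d_i,g_i)$ denote the state after $i$ items, and let $G_i$ be its step function. We start with $d_0\in\{0,1\}$ and $g_0(p)=2$ for $p\in[P]$, so that $G_0=F_0$. For a fixed weight $\lambda\in\{0,1/P\}$, the cell computes
\begin{equation}\label{eq:cell}
\begin{aligned}
d_i&=d_{i-1}+\lambda p_i,\\
g_i(p)&=\min\{G_{i-1}(pd_i),\ G_{i-1}(pd_i-p_i)+s_i\}\qquad\text{for }p\in[P].
\end{aligned}
\end{equation}
This update keeps $Pd_i$ integral and $g_i(p)$ in $[0,2]$, so Lemma~\ref{lem:lookup} applies in every step. The $2P$ query points $pd_i$ and $pd_i-p_i$ are affine in the inputs of the cell. Hence the first hidden layer can evaluate $G_{i-1}$ at all of them with $4P(P+1)$ neurons. The second hidden layer takes the minima with $P$ neurons, using $\min\{a,b\}=a-\sigma(a-b)$. The cell thus has depth three and width $4P(P+1)$.

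\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $P=p^*$, $d_0=1$, and $\lambda=0$. Then $d_i=1$ for all $i$, and \eqref{eq:cell} is the recursion \eqref{eq:dp} at the points $p\in[P]$. We have $G_0=F_0$, and both $G_i$ and $F_i$ vanish for $x\le0$. By induction, they agree at all integers $x\le P$.
\end{proof}

\section{Approximation Guarantees from the Same Construction}\label{sec:approx}

We now drop the bound $p^*$. Only the values of $d_0$ and $\lambda$ have to change.

\subsection*{High-level idea of the construction}

Let $P\in\NN$ be arbitrary, and choose $d_0=0$ and $\lambda=1/P$. Then $d_i=p^*_i/P$, so the grid always ends at the total profit seen so far. Each step rounds the argument of the value function up by at most $d_n$, and these shifts add up. The value found by the network is
\[
\pnn=\max\{pd_n\mid p\in\{0,\dots,P\},\ g_n(p)\le1\},
\]
where $p=0$ stands for the empty solution. The next two theorems say that a feasible solution reaches this value and that the value is nearly optimal.

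\begin{theorem}\label{thm:feasible}
Let $i\in[n]$ and $p\in[P]$. If $g_i(p)\le1$, then some $M\subseteq[i]$ satisfies $\sum_{j\in M}p_j\ge pd_i$ and $\sum_{j\in M}s_j\le g_i(p)$.
\end{theorem}

\begin{theorem}\label{thm:approx}
On every instance with $n$ items, $\pnn\ge(1-n^2/P)\,\popt$. In particular, for $\varepsilon\in(0,1]$ the choice $P=\lceil n^2/\varepsilon\rceil$ gives $\pnn\ge(1-\varepsilon)\,\popt$.
\end{theorem}

Since the width is $w=4P(P+1)$, the approximation ratio is $1-\mathcal{O}(n^2/\sqrt{w})$. Equivalently, width $\mathcal{O}(n^4/\varepsilon^2)$ suffices for the ratio $1-\varepsilon$. The network depends on $P$ alone.

\subsection*{Details of the analysis}

\begin{lemma}\label{lem:sandwich}
For $0\le i\le n$ and all $x\in\RR$,
\[
F_i(x)\le G_i(x)\le F_i(x+id_n).
\]
\end{lemma}

\begin{proof}
We use induction on $i$, starting from $G_0=F_0$. If $x\le0$ or $x>p^*_i=Pd_i$, then $G_i(x)=F_i(x)$, and the claim holds because $F_i$ is nondecreasing. Otherwise, let $y$ be $x$ rounded up to a multiple of $d_i$. By \eqref{eq:cell},
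\[
G_i(x)=\min\{G_{i-1}(y),\ G_{i-1}(y-p_i)+s_i\}.
\]
Applying the induction hypothesis to both terms and then using \eqref{eq:dp} gives
\[
F_i(y)\le G_i(x)\le F_i\bigl(y+(i-1)d_n\bigr).
\]
The claim follows because $x\le y\le x+d_n$ and $F_i$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
Lemma~\ref{lem:sandwich} gives $F_i(pd_i)\le G_i(pd_i)=g_i(p)<2$. So the minimum defining $F_i(pd_i)$ is attained by a set $M$, and this set is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $x=\popt-nd_n$, and let $p=\kappa(x)$ in the final state. Lemma~\ref{lem:sandwich} gives $g_n(p)=G_n(x)\le F_n(\popt)\le1$. In particular $p\ne P+1$, and therefore
\[
\pnn\ge pd_n\ge x=\popt-\frac{n\,p^*_n}{P}\ge\Bigl(1-\frac{n^2}{P}\Bigr)\popt.\qedhere
\]
\end{proof}

This completes the proof of the three theorems. The following remarks only serve the comparison with the original construction.

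\begin{remark}
\citet{HS23} use the granularity $d_i=\max\{1,p^*_i/P\}$, which costs one more hidden layer. Our analysis covers this choice as well, since Lemma~\ref{lem:sandwich} only needs $d_i\le d_n$ and $Pd_i\ge p^*_i$. If $d_n>1$, the proof of Theorem~\ref{thm:approx} is unchanged. If $d_n=1$, the computation is the exact one of Theorem~\ref{thm:exact}.
\end{remark}

\begin{remark}
The smaller depth does not require a larger width in Theorem~\ref{thm:approx}. For the query $pd_i$, the summands of \eqref{eq:lookup} with $k<p$ always vanish. For the query $pd_i-p_i$, which is at most $pd_{i-1}$, the summands with $k\ge p$ always add up to $2-g_{i-1}(p)$. Neither group needs any neurons. This leaves width $2P(P+1)$, exactly that of the original network of depth five.
\end{remark}

\section{Smaller RNNs from a Sparser Grid}\label{sec:sparse}

\citet{HS23} ask whether their width bounds can be improved. Our two lemmas do not rely on equal spacing, so we may thin out the grid where the profits are large. Mixing arithmetic and geometric rounding is a familiar device for Knapsack algorithms; see, e.g., \citet{MH06}.

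\begin{theorem}
For $n\ge2$ and $\varepsilon\in(0,1]$ there is an RNN of depth three and width $\mathcal{O}(n^2\log^2n/\varepsilon^2)$ that finds a value $\pnn$ with $(1-\varepsilon)\,\popt\le\pnn\le\popt$ on every instance with $n$ items.
\end{theorem}

\begin{proof}
Let $m=\lceil2n/\varepsilon\rceil$ and $P=nm$. Define
\[
c_0=0,\qquad c_{k+1}=\min\{P,\ c_k+1+\lfloor c_k/m\rfloor\},
\]
and let $r$ be the first index with $c_r=P$. Until the sequence reaches $P$, each step increases it by at least $1$ and by a factor of at least $1+1/m$. It therefore reaches $m$ within $m$ steps and then at least doubles every $m$ steps. Hence $r\le m(1+\lceil\log_2n\rceil)$.

Keep $d_i=p^*_i/P$, but store entries only for the grid points $c_kd_i$. That is, in the definition of $\kappa$, in \eqref{eq:lookup}, and in \eqref{eq:cell}, let the indices $k$ and $p$ run up to $r$, with $g(r+1)=2$, and replace $kd$ and $pd_i$ by $c_kd$ and $c_pd_i$. The factor $2P$ stays. The proof of Lemma~\ref{lem:lookup} uses only that the grid points are nondecreasing multiples of $1/P$. We thus obtain a cell of depth three and width $4r(r+1)$.

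Put $\Delta=2\popt/m$, and note that $d_i\le n\,\popt/P=\popt/m$. If $x\le\popt$ and $c_kd_i<x\le c_{k+1}d_i$, then rounding $x$ up to the grid adds at most
\[
(1+c_k/m)\,d_i\le d_i+x/m\le\Delta.
\]
The induction of Lemma~\ref{lem:sandwich} now gives $F_i(x)\le G_i(x)$ for all $x$, and $G_i(x)\le F_i(x+i\Delta)$ for $x\le\popt-i\Delta$. For the upper bound, the induction hypothesis applies because $y-p_i\le y\le x+\Delta\le\popt-(i-1)\Delta$.

Let $\pnn=\max\{c_kd_n\mid 0\le k\le r,\ g_n(k)\le1\}$. The lower bound on $G_n$ gives $F_n(\pnn)\le1$, so $\pnn\le\popt$. The upper bound gives $G_n(\popt-n\Delta)\le1$, so $\pnn\ge\popt-n\Delta\ge(1-\varepsilon)\,\popt$.
\end{proof}

\section{Conclusions and Future Work}

The guarantees for Knapsack networks rest on two facts: one hidden layer can evaluate a stored step function, and the rounding errors of a monotone recursion add up as shifts of its argument. Our width remains quadratic in the length of the table, because each query is answered separately. We leave open whether linear width is possible at constant depth, and whether the approximation guarantee can be achieved with a single hidden layer of polynomial width.

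\end{document}
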